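# Adjacent Attributed Community Search at the Optimal Exponent: An Approximation Scheme for Bounded-Degree Communities of Constant Conductance

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Users of an attributed network often look for a community that they do not belong to. A database researcher who needs collaborators in machine learning wants a group that has this attribute, is cohesive, and is easy to reach. Niu [16] calls this an *exterior query* and formalizes it as *adjacent attributed community search*. Among sets $H$ of nodes that match the query attributes, the task is to maximize

$$\mathcal S(H)=|\ln\phi(H)|\cdot\min_{x\in H}\pi_q(x),$$

where $\phi$ is conductance and $\pi_q$ is the personalized PageRank vector of the query node $q$. The obstacle identified in [16] is the choice of a starting point. Trying every matched node is slow, and trying only the nearest ones is defeated by a few wrong attributes.

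Let the best community have $s$ nodes and minimum PageRank $\tau$. At most $1/\tau$ nodes are this close to $q$. So the number $N$ of candidates is the smaller of $1/\tau$ and the number of matched nodes. Estimating the PageRank of every candidate takes time about $\sqrt{N/\tau}$, after which maximum flows find the community.

Two challenges follow. First, can the community be found without examining most candidates? Random walks are the usual tool, but they turn conductance $\phi$ into about $\sqrt\phi$, which halves the score. Second, what is the least possible cost, and how does it grow with the number of false attributes?

Our contributions are as follows.

- **A sublinear search without the square-root loss.** In any graph, let $R$ be a region of volume $N$ that we can test for membership and sample by degree. Suppose it contains a set of volume $s$ and conductance $\alpha$. For every fixed $\varepsilon>0$, we find $H\subseteq R$ of conductance at most $\alpha+\varepsilon$ in $N^{o(1)}(N/s+\mathrm{vol}(H))$ steps (Theorem 4.1).
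- **An approximation scheme for Niu's problem.** Suppose matched nodes have bounded degree and hold at most half of the total volume, and the optimum has conductance bounded away from zero. We reach a $(1-\varepsilon)$-fraction of the optimal score in time
$$\tau^{-o(1)}\sqrt{(s^++N/s)/\tau},$$
where $s^+$ is the size of the largest connected near-optimal set (Corollary 5.2). Without an attribute index, read $N=1/\tau$. For $s^+\approx s\approx\tau^{-1/2}$ and $N=1/\tau$, the cost drops from $\tau^{-1}$ to $\tau^{-3/4+o(1)}$.
- **A matching lower bound.** On such instances with $s^+=\Theta(s)$, no algorithm with adjacency-list access has a better exponent, even for a constant-factor approximation (Theorem 5.4). The hard instances contain unmatched nodes of large degree.
- **The cost of robustness.** In the same setting, $B$ false attributes add about $\sqrt{B/(s\tau)}$ to the search cost (Corollary 5.3). The lower bound shows that this term is necessary for $B\le1/\tau$.

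Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 give the algorithm and its guarantees. Section 6 concludes, and Section 7 contains the main proofs.

## 2 RELATED WORK

**Community Search.** The attributed core and truss models [10][11] require the answer to contain the query node. Niu [16] removes this requirement and evaluates a sweep method experimentally, without an approximation or running-time guarantee. Local clustering with noisy labels has been analyzed on random graphs, from a seed inside the target [2].

**Local Graph Partitioning.** PageRank [1] and evolving sets [18] find conductance about $\sqrt\alpha$ near a target of conductance $\alpha$. The PageRank guarantee is now available in time almost linear in the target's volume [14]. Flow-based methods avoid the square root when the target is well connected internally [17][21]. All of these need a seed in the target. The minimum-conductance subset of a given region can be found exactly by maximum flows [13], but this reads the whole region. Theorem 4.1 needs no seed, no connectivity assumption and no full reading of the region. Unlike [1][18], it does not bound the output volume in terms of the target's.

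**Sublinear Algorithms.** Minimizing conductance within a region generalizes the densest subgraph problem. Multiplicative weights solves the latter in logarithmically many rounds [3], and simulating these locally [19] costs a polynomial number of probes per node. Sublinear algorithms for arboricity achieve polylogarithmic [8] and constant [6] factors. We know of no earlier method with arbitrarily small error and subpolynomial cost per node when the target is polynomially small. Our PageRank estimates use the bidirectional method of Lofgren, Banerjee and Goel [15]; see [4] for the complexity of such estimates.

**Borrowed Techniques.** We use online gradient ascent [22], the idea of running one learner per state of a Markov chain [9], and a performance-difference identity [12]. The exponential tilting of a walk goes back to Donsker and Varadhan [7]. Our potential argument is in the spirit of boosting proofs of dense-model theorems [20]. Hiding a planted object behind random parity constraints is a standard lower-bound device [5].

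## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be a simple undirected graph with $m$ edges and degrees $d(x)\ge1$. A query consists of a node $q$ and an attribute set $\Omega$, and $V_\Omega$ denotes the set of *matched* nodes. The teleportation probability $c\in(0,1)$ is a constant.

**Definition 3.1.** The value $\pi_q(x)$ is the probability that a random walk from $q$, stopped before each step with probability $c$, ends at $x$. The *closeness* of a nonempty set $H$ is $\mathrm{cl}(H)=\min_{x\in H}\pi_q(x)$.

**Definition 3.2.** The *conductance* of $H$ is $\phi(H)=|\partial H|/\mathrm{vol}(H)$, where $\partial H$ is the set of edges leaving $H$ and $\mathrm{vol}(H)=\sum_{x\in H}d(x)$.

We assume $\mathrm{vol}(V_\Omega)\le m$, so this agrees with the definition in [16] on all matched sets.

**Definition 3.3.** An *$(\alpha,\tau)$-community* is a nonempty $H\subseteq V_\Omega$ with $\phi(H)\le\alpha$ and $\mathrm{cl}(H)\ge\tau$. The *score* is $\mathcal S(H)=|\ln\phi(H)|\,\mathrm{cl}(H)$, taken to be $0$ if $\mathrm{cl}(H)=0$. We write $H^*$ for a connected matched set of maximum score.

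Connectedness costs nothing, since the component of least conductance scores at least as well as the whole set.

A *probe* asks for the degree of a node, its $i$-th neighbor, or whether it is matched. An *attribute index* reports $|V_\Omega|$ and returns uniformly random matched nodes. Real arithmetic has unit cost.

**Proposition 3.1.** *If $\mathrm{vol}(V_\Omega)\le m$, the optimal score can be attained in time polynomial in the size of $G$.*

*Proof.* Compute $\pi_q$. For each of its values $\tau$, find a minimum-conductance subset of $\{x\in V_\Omega:\pi_q(x)\ge\tau\}$ by maximum flows [13]. At $\tau=\mathrm{cl}(H^*)$, this subset scores at least $\mathcal S(H^*)$. ∎

The NP-hardness announced in [16] can therefore only come from queries that match more than half of the volume. For other queries, the question is how much of the graph must be read.

## 4 THE GATED-WALK MODEL

In this section degrees are arbitrary. A region $R\subseteq V$ is given by a membership test and an *$N$-sampler*. The sampler returns each $x\in R$ with probability between $d(x)/N$ and $2d(x)/N$, and otherwise returns nothing. In particular $\mathrm{vol}(R)\le N$. A probe, a test or a sampler call counts as one step.

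**Theorem 4.1.** *There is a randomized algorithm that takes $\alpha\in[0,1]$, $\varepsilon\in(0,1)$, $s\ge1$ and $N\ge16$, and has the following guarantee. Suppose some $S\subseteq R$ has $\mathrm{vol}(S)\ge s$ and $\phi(S)\le\alpha$. Then with probability at least $9/10$ the algorithm returns a connected $H\subseteq R$ with $\phi(H)\le\alpha+\varepsilon$ within*

$$\Gamma\cdot\big(N/s+\mathrm{vol}(H)\big)\ \text{ steps},\qquad \Gamma=\exp\!\Big(O\big(\varepsilon^{-13}(\ln N)^{4/5}\ln\ln N\big)\Big).$$

Each node carries a log-weight $f(x)$, which should rise on $S$. Each directed edge carries a *gate* $w(x,y)$, which should close if the edge leaves $S$. Ordinary multiplicative weights changes $f$ by a constant per round and needs about $\ln N$ rounds. We change $f$ by the reward of a whole $r$-step walk. This works only if the gates steer the walk well, but the cost of learning a gate does not depend on $N$. The number of rounds then falls to about $(\ln N)^{4/5}$, which is few enough to evaluate recursively.

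We describe a version with error $17\varepsilon$, for $\varepsilon\le1/6$. Let $r$ be the least even integer that is at least $\max\{16/\varepsilon^2,(\ln N)^{1/5}\}$. Put

$$K=\lceil(24r^2/\varepsilon^2)^2\rceil,\qquad \kappa=-\ln(1-\varepsilon),\qquad \theta=\kappa r(\alpha+\varepsilon)/2 .$$

Note that $\varepsilon\le\kappa\le\varepsilon+\varepsilon^2\le1$ and $\theta\le r$.

**States.** A state consists of numbers $f(x)\le0$ for $x\in R$ and gates $w(x,y)\in[e^{-r},1]$ for directed edges inside $R$. We set $f=-\infty$ outside $R$. State $0$ has $f\equiv-\ln N$ on $R$ and $w\equiv1$. An edge $xy$ is *open* if $x,y\in R$ and $|f(x)-f(y)|\le r$.

**The walk.** From $x\in R$, the walk rests with probability $1/2$ and earns $0$. Otherwise it picks a uniform neighbor $y$. If $xy$ is open, it moves to $y$ with probability $w(x,y)$ and earns

$$\psi(x,y)=\tfrac12\big(f(y)-f(x)+\ln w(y,x)-\ln w(x,y)\big).$$

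In all remaining cases it stays at $x$ and earns $-\kappa$. We have $\psi(y,x)=-\psi(x,y)$ and $|\psi|\le r$. Let $Z_j(x)$ be the total reward of $j$ steps from $x$, so $|Z_j(x)|\le jr$.

**One round.** The next state is computed from the current one, with fresh independent randomness for every node and every directed edge.

1. For $x\in R$, draw a walk and a uniform neighbor $Y$. The new value is $\min\{0,\tilde f(x)\}$, where
$$\tilde f(x)=\tfrac12\big(f(x)+Z_r(x)+\theta\big)+\tfrac12\max\{f(x),f(Y)\}-1 .$$
2. For an open directed edge $(x,y)$, draw a uniform $j\in\{0,\dots,r-1\}$ and two walks. Put
$$\hat g(x,y)=r\big(\psi(x,y)+\kappa+Z_j(y)-Z_j(x)\big),$$
so $|\hat g|\le2r^3$. On other edges put $\hat g=0$. The new gate is $w+\hat g/(2r^3\sqrt K)$, clipped to $[e^{-r},1]$.

States are never computed in full. A value is evaluated recursively when it is needed, and then stored.

**One trial.**

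1. Choose $k$ uniformly from $\{0,\dots,K-1\}$. Choose $t$ uniformly among the integer powers of $1+\varepsilon$ in $[e^{-(K+2)r^2}/N,\ e^{r^2}]$.
2. In state $k$, let $\hat\xi(x)$ be $e^{f(x)/2}$ times the mean of $\lceil36e^{r^2}/\varepsilon^2\rceil$ independent copies of $e^{Z_{r/2}(x)}$. These values are also evaluated on demand and stored. They define $U=\{x\in R:\hat\xi(x)^2\ge t\}$.
3. Call the sampler until it returns a node of $U$. Give up after $\lceil e^{2r^2}N/(\varepsilon s)\rceil$ calls.
4. Explore that node's component $H$ of $G[U]$. Succeed if $\phi(H)\le\alpha+17\varepsilon$.

The algorithm interleaves $K^{O(1)}$ independent trials step by step and returns the first success.

**Corollary 4.2.** *Consider a graph with $n$ nodes and maximum degree $\Delta$, with access to uniform random nodes. Suppose it has a subgraph on at least $s$ nodes with at least $\lambda$ edges per node. Given $s$, $\lambda$ and a fixed $\varepsilon>0$, with probability at least $9/10$ one finds a subgraph $H$ with at least $\lambda-\varepsilon\Delta$ edges per node in $n^{o(1)}(n/s+\Delta|H|)$ steps.*

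*Proof.* Attach virtual leaves so that every original node has degree $\Delta$, and let $R$ be the set of original nodes. Then $\phi(H)=1-2|E(H)|/(\Delta|H|)$, and uniform sampling is a $\Delta n$-sampler. ∎

## 5 GUARANTEES

Throughout this section, matched nodes have degree at most a constant $\Delta$. Other degrees are arbitrary. We write $N=\min\{|V_\Omega|,1/\tau\}$ if there is an attribute index, and $N=1/\tau$ otherwise. Hidden constants and $o(1)$ terms may depend on all fixed parameters.

### 5.1 Results on Effectiveness

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$. Suppose there is an $(\alpha,\tau)$-community with at least $s$ nodes. Let $s^+$ be the largest size of a connected $(\alpha+\varepsilon,(1-\varepsilon)\tau)$-community. Given the query and $\alpha,\tau,s$, an algorithm returns a connected $(\alpha+\varepsilon,(1-\varepsilon)\tau)$-community, with probability at least $2/3$, in time*

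$$\tau^{-o(1)}\sqrt{(s^++N/s)/\tau}.\tag{1}$$

**Corollary 5.2.** *Fix $\varepsilon,\phi_0\in(0,1)$, and suppose $\mathcal S(H^*)>0$ and $\phi(H^*)\ge\phi_0$. Let $s=|H^*|$ and $\tau=\mathrm{cl}(H^*)$. Let $s^+$ be the largest size of a connected matched set of score at least $(1-\varepsilon)\mathcal S(H^*)$. There is an algorithm that is given only the query and maintains a current answer. With probability at least $2/3$, this answer has score at least $(1-\varepsilon)\mathcal S(H^*)$ from time (1) onward.*

The corollary does not claim that the algorithm knows when that time has been reached.

### 5.2 Results on Robustness

**Corollary 5.3.** *Fix $\varepsilon\le1/2$, and let $S$ be an $(\alpha,\tau)$-community with $s$ nodes. An adversary makes at most $\varepsilon s/\Delta$ nodes of $S$ unmatched and makes $B$ other nodes matched. Then, with probability at least $2/3$, an $(\alpha+5\varepsilon,(1-\varepsilon)\tau)$-community of the corrupted instance is found in time (1). Here $|V_\Omega|$ is replaced by $|V_\Omega|+B$, and $s^+$ is the largest size of a connected community of this kind.*

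*Proof.* Treat nodes of degree above $\Delta$ as unmatched. The removed nodes have volume at most $\varepsilon\,\mathrm{vol}(S)$. So the rest of $S$ has at least $s/2$ nodes and conductance at most $(\alpha+\varepsilon)/(1-\varepsilon)\le\alpha+4\varepsilon$. Apply Theorem 5.1. ∎

Thus up to $s^2$ false matches change the search term $N/s$ by at most $s$. They can attract the output only to a set that is itself close and cohesive.

### 5.3 Results on Efficiency

**Theorem 5.4.** *Fix $\Lambda\ge1$, $\delta>0$ and $0<a\le a'\le1$. There are constants $\Delta$ and $\phi_0>0$ and, for every large $n$, a distribution of instances with the following properties.*

1. *With probability $1-o(1)$, matched degrees are at most $\Delta$, $\mathrm{vol}(V_\Omega)\le m$ and $|V_\Omega|=\Theta(n^{a'})$. Moreover, every connected matched set of score at least $\mathcal S(H^*)/\Lambda$ has $\Theta(n^a)$ nodes, closeness $\Theta(1/n)$ and conductance at least $\phi_0$.*
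2. *Any algorithm that makes at most $n^{-\delta}\sqrt{n(n^a+n^{a'-a})}$ probes returns a matched set of score at least $\mathcal S(H^*)/\Lambda$ with probability $o(1)$. This holds even if it is given $G[V_\Omega]$ for free.*

With $s=\tau^{-a}$, $s^+=\Theta(s)$ and $N=\tau^{-a'}$, the optimal exponent of $1/\tau$ is therefore $(1+\max\{a,a'-a\})/2$.

## 6 CONCLUSION

For communities of bounded degree and constant conductance, a near-optimal answer to an exterior query costs about as much as $s^++N/s$ PageRank estimates made together. When $s^+=\Theta(s)$, this exponent is optimal.

The conductance error is additive, so the score guarantee does not cover very small conductances. The dependence on $\varepsilon$ is far from practical, and we report no experiments. A multiplicative guarantee with polynomial dependence on the inverse conductance remains open.

## 7 PROOFS

### 7.1 Proof of Theorem 4.1

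The proof rests on three lemmas. Lemma 7.1 turns a spectral quantity into a cut with no square-root loss. Lemma 7.2 computes the mean reward on $S$. Lemma 7.3 shows that some state has the required spectral property.

Fix a state. For functions on $R$, extended by zero, put

$$\langle\xi,\eta\rangle=\sum_xd(x)\xi(x)\eta(x),\qquad \mathrm{TV}(u)=\sum_{xy\in E}|u(x)-u(y)|.$$

Write $w_{xy}=w(x,y)$ on open edges and $w_{xy}=0$ on other edges. Let $\beta(x)=1-\sum_yw_{xy}/d(x)$, and define

$$(M\xi)(x)=\frac{\xi(x)}2+\frac12\Big((1-\varepsilon)\beta(x)\xi(x)+\frac1{d(x)}\sum_y\sqrt{w_{xy}w_{yx}}\;\xi(y)\Big).$$

The operator $M$ is self-adjoint with nonnegative entries. It is positive semidefinite, because $2\sqrt{w_{xy}w_{yx}}\,|\xi(x)\xi(y)|\le w_{xy}\xi(x)^2+w_{yx}\xi(y)^2$. Put $\xi_0=e^{f/2}$. Conditioning on the first step and using induction gives

$$\xi_0(x)\,\mathbb E\,e^{Z_j(x)}=(M^j\xi_0)(x).\tag{2}$$

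**Lemma 7.1.** *In every state, each $\xi\ge0$ satisfies*

$$\mathrm{TV}(\xi^2)\le\frac2\varepsilon\langle\xi,(I-M)\xi\rangle+\frac\varepsilon2\|\xi\|^2 .$$

*Proof.* Let $p_{xy}=\sqrt{w_{xy}}\,\xi(x)$ and $\mathcal B=\sum_xd(x)\beta(x)\xi(x)^2$. Then $\|\xi\|^2=\mathcal B+\sum_{xy\in E}(p_{xy}^2+p_{yx}^2)$, so

$$2\langle\xi,(I-M)\xi\rangle=\varepsilon\mathcal B+\sum_{xy\in E}(p_{xy}-p_{yx})^2 .$$

On each edge,

$$|\xi(x)^2-\xi(y)^2|\le(1-w_{xy})\xi(x)^2+(1-w_{yx})\xi(y)^2+|p_{xy}^2-p_{yx}^2| .$$

Summed over edges, the first two terms give $\mathcal B$. The last term is at most $(p_{xy}-p_{yx})^2/\varepsilon+\varepsilon(p_{xy}^2+p_{yx}^2)/2$. Summing it proves the lemma. ∎

Let $\sigma=\mathrm{vol}(S)$ and $h_j(x)=\mathbb EZ_j(x)$. Let $P$ be the number of edges inside $S$ that are not open. Given the state, the mean of $\hat g$ on an open edge is

$$g(x,y)=\sum_{j<r}\big(\psi(x,y)+\kappa+h_j(y)-h_j(x)\big).$$

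Define the *regret* of the state as

$$\mathrm{Reg}=\sum_{x\in S}\ \sum_{y:\,xy\text{ open}}\big(\mathbf 1_S(y)-w_{xy}\big)\,g(x,y).$$

**Lemma 7.2.** $\displaystyle\sum_{x\in S}d(x)h_r(x)=-\frac{\kappa r}2\big(|\partial S|+2P\big)-\frac{\mathrm{Reg}}2 .$

*Proof.* Conditioning on the first step gives

$$h_{j+1}(x)-h_j(x)=-\frac\kappa2+\frac1{2d(x)}\sum_{y:\,xy\text{ open}}w_{xy}\big(\psi(x,y)+\kappa+h_j(y)-h_j(x)\big).$$

Sum over $j<r$ and over $x\in S$ with weights $d(x)$:

$$2\sum_{x\in S}d(x)h_r(x)=-\kappa r\sigma+\sum_{\substack{x,y\in S\\ xy\text{ open}}}g(x,y)-\mathrm{Reg}.$$

The middle sum runs over $\sigma-|\partial S|-2P$ ordered pairs. Since $g(x,y)+g(y,x)=2\kappa r$, it equals $\kappa r(\sigma-|\partial S|-2P)$. ∎

Put $\mu_j=\langle\xi_0,M^j\xi_0\rangle$. Call a state *productive* if $e^\theta\mu_r>\mu_0+\sigma$.

**Lemma 7.3.** *With probability at least $1/2$, one of the states $0,\dots,K-1$ is productive.*

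*Proof.* Use the potential

$$\Phi=\sum_{x\in R}d(x)e^{f(x)}-\sum_{x\in S}d(x)f(x).$$

It is nonnegative, and it starts at a value at most $\sigma(1+\ln N)$. Both $e^z$ and $e^z-z$ increase for $z\ge0$. So capping $\tilde f$ at zero cannot increase $\Phi$, and it suffices to bound the potential of $\tilde f$.

Condition on a state that is not productive. By (2),

$$\mathbb E\sum_{x\in R}d(x)e^{f(x)+Z_r(x)+\theta}=e^\theta\mu_r\le\mu_0+\sigma .$$

Also $\mathbb E\sum_{x\in R}d(x)e^{\max\{f(x),f(Y)\}}\le2\mu_0$. Convexity of the exponential then gives

$$\mathbb E\sum_{x\in R}d(x)e^{\tilde f(x)}\le\frac{3\mu_0+\sigma}{2e}\le\mu_0+\sigma .$$

Each non-open edge inside $S$ contributes at least $r$ to $\sum_{x\in S}d(x)\,\mathbb E\max\{0,f(Y)-f(x)\}$. Lemma 7.2 and $|\partial S|\le\alpha\sigma$ therefore give

$$\mathbb E\sum_{x\in S}d(x)\big(\tilde f(x)-f(x)\big)\ge\frac{\kappa r\varepsilon\sigma}4+\frac{(1-\kappa)rP}2-\frac{\mathrm{Reg}}4-\sigma .$$

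Since $\varepsilon\le\kappa\le1$ and $r\ge16/\varepsilon^2$, the next potential $\Phi'$ satisfies

$$\mathbb E\Phi'\le\Phi-\varepsilon^2r\sigma/8+\mathrm{Reg}/4.\tag{3}$$

Let $T$ be the index of the first productive state, or $K$ if there is none before $K$. Fix a directed edge $(x,y)$ with $x\in S$ and $y\in R$. Put $u=\max\{\mathbf 1_S(y),e^{-r}\}$ and $\gamma=1/(2r^3\sqrt K)$. Let $w_k$ and $\hat g_k$ be its gate and its update in state $k$. Clipping does not increase the distance to $u$, so

$$(w_{k+1}-u)^2\le(w_k-u)^2-2\gamma(u-w_k)\hat g_k+\gamma^2\hat g_k^2 .$$

Summing gives $\sum_{k<T}(u-w_k)\hat g_k\le2r^3\sqrt K$ for every outcome. Replacing $u$ by $\mathbf 1_S(y)$ adds at most $2r^3e^{-r}K$.

There are at most $\sigma$ such edges, and the event $k<T$ is decided before $\hat g_k$ is drawn. Hence

$$\mathbb E\sum_{k<T}\mathrm{Reg}_k\le2r^3\sigma\big(\sqrt K+e^{-r}K\big).$$

Summing (3) over $k<T$ and using $\Phi\ge0$ yields

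$$\frac{\varepsilon^2r}8\,\mathbb ET\le(1+\ln N)+\frac{r^3\sqrt K}2+\frac{r^3e^{-r}K}2 .$$

Each of the three terms is at most $\varepsilon^2rK/48$. For the first, use $r^5\ge\ln N$. For the second, use $\sqrt K\ge24r^2/\varepsilon^2$. For the third, use $\varepsilon^2r\ge16$. So $\mathbb ET\le K/2$, and $\Pr(T=K)\le1/2$. ∎

We now prove the theorem.

*Proof of Theorem 4.1.* Suppose that the state $k$ chosen by a trial is productive. This has probability at least $1/(2K)$.

*A fractional solution.* Let $\xi=M^{r/2}\xi_0$, so $\|\xi\|^2=\mu_r>e^{-\theta}\sigma$. As $M$ is positive semidefinite, the ratios $\mu_{j+1}/\mu_j$ are nondecreasing. Hence

$$\frac{\langle\xi,M\xi\rangle}{\|\xi\|^2}=\frac{\mu_{r+1}}{\mu_r}\ge\Big(\frac{\mu_r}{\mu_0}\Big)^{1/r}\ge1-\frac\theta r .$$

By Lemma 7.1,

$$\mathrm{TV}(\xi^2)\le\big((1+\varepsilon)(\alpha+\varepsilon)+\varepsilon/2\big)\|\xi\|^2\le(\alpha+3\varepsilon)\|\xi\|^2 .$$

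*Sampling error.* By (2), $\hat\xi(x)$ has mean $\xi(x)$. Each copy of $e^{Z_{r/2}(x)}$ lies in $[e^{-r^2/2},e^{r^2/2}]$, so its variance is at most $e^{r^2}$ times its squared mean. Thus $\mathrm{Var}\,\hat\xi(x)\le(\varepsilon/6)^2\xi(x)^2$, which gives $\mathbb E|\hat\xi(x)^2-\xi(x)^2|\le\varepsilon\xi(x)^2/2$. With probability at least $1/2$, therefore,

$$\sum_xd(x)\,|\hat\xi(x)^2-\xi(x)^2|\le\varepsilon\|\xi\|^2 .$$

Assume this, and round $\hat\xi^2$ down to a power of $1+\varepsilon$ to obtain $u$. Then $\sum_xd(x)|u(x)-\xi(x)^2|\le2\varepsilon\|\xi\|^2$.

*A large level set.* The sets $U_t=\{u\ge t\}$ satisfy

$$\int_0^\infty|\partial U_t|\,dt=\mathrm{TV}(u)\le(\alpha+5\varepsilon)\|\xi\|^2,\qquad\int_0^\infty\mathrm{vol}(U_t)\,dt\ge(1-2\varepsilon)\|\xi\|^2 .$$

Since $f\le0$, we have $u\le e^{r^2}$. So the level sets of volume below $\varepsilon e^{-2r^2}\sigma$ contribute at most $\varepsilon\|\xi\|^2$ to the second integral. Some remaining level set $U$ therefore has

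$$\mathrm{vol}(U)\ge\varepsilon e^{-2r^2}s,\qquad\phi(U)\le\frac{\alpha+5\varepsilon}{1-3\varepsilon}\le\alpha+16\varepsilon .$$

A round lowers $f$ by at most $r^2$, so every value of $u$ on $R$ is one of the thresholds available to the trial. There are $K^{O(1)}$ thresholds, and the trial picks $U$ with probability $K^{-O(1)}$.

*A good component.* The sampler hits $U$ with probability at least $1/2$. Boundary and volume add over the components of $G[U]$. By Markov's inequality, the components of conductance at most $\alpha+17\varepsilon$ hold at least an $\varepsilon/4$ fraction of $\mathrm{vol}(U)$. The first hit lies in one of them with probability at least $\varepsilon/8$.

A trial thus succeeds with probability $K^{-O(1)}$, and $K^{O(1)}$ trials include a success with probability at least $9/10$.

*Cost.* One value in state $k+1$ needs $O(r)$ probes, tests and values in state $k$. So one value of $\hat\xi$ costs $e^{O(r^2)}O(r)^K=e^{O(K\ln r)}$ steps, including dictionary operations. The winning trial evaluates $\hat\xi$ at $O(e^{2r^2}N/(\varepsilon s)+\mathrm{vol}(H))$ nodes, and no other trial runs longer.

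Finally, $K=O(\varepsilon^{-4}(\ln N)^{4/5}+\varepsilon^{-12})$. Replacing $\varepsilon$ by $\varepsilon/17$ gives the theorem. ∎

### 7.2 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Put $\eta=\varepsilon/10$. For $Q=1,2,4,\dots$ we run the algorithm of Theorem 4.1 afresh for at most $Q$ steps, and we stop at the first success. The region and the sampler for one run are defined as follows.

*Estimates* [1][15]. Let $A=\lceil\sqrt{Q/\tau}\rceil$. In $O(A)$ operations, the push procedure gives vectors $p,z\ge0$ with

$$\pi_q=p+\sum_yz(y)\pi_y,\qquad z(y)\le d(y)/A .$$

Reversibility gives $d(y)\pi_y(x)=d(x)\pi_x(y)$, and hence

$$\pi_q(x)=p(x)+\mathbb E_{Y\sim\pi_x}\big[d(x)z(Y)/d(Y)\big].$$

For matched $x$, the random variable lies in $[0,\Delta/A]$. By Chernoff's bound, $O((1+1/(\tau A))\ln(2Q))$ walks give an estimate with

$$|\hat\pi(x)-\pi_q(x)|\le\eta\max\{\pi_q(x),\tau\},\tag{4}$$

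except with probability $1/(100Q^2)$. Each node uses its own random string, and its estimate is stored.

For the analysis, replace every estimate that violates (4) by the exact value. Over all runs, this changes the execution with probability at most $1/50$.

*The region.* Let $R=\{x\in V_\Omega:\hat\pi(x)\ge(1-\eta)\tau\}$. This set is independent of the coins of the search. By (4), it contains the promised community, and all its nodes have $\pi_q(x)\ge(1-2\eta)\tau$.

*The sampler.* Draw $x\sim\pi_q$. If $x\in R$, keep it with probability $(1-\eta)\tau d(x)/(\Delta\hat\pi(x))$. On $R$ we have $\hat\pi/\pi_q\in[7/8,9/8]$, so this is a $(5\Delta/(4\tau))$-sampler.

With an index, we may instead draw a uniform matched node and, if it lies in $R$, keep it with probability $d(x)/\Delta$. This is a $\Delta|V_\Omega|$-sampler. We use the better of the two, discarding samples if needed to bring its parameter up to $16$.

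*Cost.* Each step needs at most one new estimate, and each walk has constant expected length. So a run takes expected time $O(Q+\sqrt{Q/\tau})$, up to logarithmic factors.

Any output is a connected $(\alpha+\varepsilon,(1-\varepsilon)\tau)$-community, so its volume is at most $\Delta s^+$. By Theorem 4.1, a run succeeds with probability at least $9/10$ once $Q$ reaches $\tau^{-o(1)}(s^++N/s)$. Since $s^++N/s=O(1/\tau)$, the expected time up to that run is bounded by (1). Markov's inequality finishes the proof. ∎

*Proof of Corollary 5.2.* The set $H^*$ is connected and has at least two nodes, so $\phi_0\le\phi(H^*)\le1-1/\Delta$. Let $\varepsilon'$ be a sufficiently small constant.

For $T=2,4,8,\dots$, run Theorem 5.1 with accuracy $\varepsilon'$ for time $T$ on every triple $(\alpha',\tau',s')$ such that:

- $\alpha'\le1$ is a multiple of $\varepsilon'$;
- $\tau'\in[T^{-2},1]$ is a power of $1-\varepsilon'$;
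- $s'\le T^2$ is a power of two.

There are $O(\ln^2T)$ triples. Repeat each run a constant number of times. Lower the error probability of the estimates by a polynomial in $T$, so that all estimates ever made satisfy (4) with probability at least $9/10$.

Rank each output $H$ by $(1-\varepsilon')\tau'|\ln\phi(H)|$, which is a lower bound on its score, and keep the best. Consider the triple that rounds $\phi(H^*)$ up and rounds $\tau$ and $s$ down. Every $(\alpha'+\varepsilon',(1-\varepsilon')\tau')$-community has rank at least

$$(1-\varepsilon')^2\tau\big(|\ln\phi(H^*)|-2\varepsilon'/\phi_0\big)\ge(1-\varepsilon)\mathcal S(H^*).$$

Connected communities of this kind have at most $s^+$ nodes, so one is found within time (1). ∎

### 7.3 Proof of Theorem 5.4

We first build a graph whose matched part is public, while closeness depends on hidden bits. Lemma 7.4 describes its near-optimal sets. We then choose the bits in two ways, one for each term of the bound.

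**The graph.** The constants are an integer $D\ge1$, a small rational $\iota>0$, and a large integer $b$ for which $\iota b\ge D$ is an integer. Take a 3-regular graph on $k$ nodes whose edge expansion is at least an absolute constant.

- Replace each node by a clique consisting of $b$ *ordinary* nodes and one *port*.
- Replace each edge by an $\iota b$-regular bipartite graph between the ordinary nodes of the two cliques.

The result is a *block*. Block nodes are matched, and different blocks are not adjacent.

There are $A$ *indices*, each with a hidden bit $z_i$ and two unmatched *hubs* $(i,0)$ and $(i,1)$. The query node $q$ is joined to $(i,z_i)$, and a second root $q'$ is joined to $(i,1-z_i)$. Both roots are unmatched.

Each port has a tuple of $D$ distinct indices and is joined to $(i,1)$ for every $i$ in its tuple. Every hub is padded with private unmatched leaves so that it has $W$ neighbors besides its root. A clique is *lit* if its tuple contains an index with $z_i=1$, and *dark* otherwise.

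A separate component supplies any further matched nodes and enough volume to make $\mathrm{vol}(V_\Omega)\le m$. Its nodes have closeness zero.

**Lemma 7.4.** *Given $D$ and $\Lambda$, put $\zeta=2^{-D-2}$. One can choose $\iota$ and then $b$ so that the following holds. Suppose some block has at most $2k/b^2$ dark cliques. Then every subset $H$ of a block with $\mathcal S(H)\ge\mathcal S(H^*)/\Lambda$ omits less than a $\zeta$ fraction of that block and contains no ordinary node of a dark clique. Its closeness is $\Theta(1/(AW))$ and its conductance is bounded below, with constants depending only on $c,D,\Lambda$.*

*Proof.* In this proof, hidden constants depend only on $c$.

*Closeness.* Put $\rho=\pi_q/d$. At every $x\ne q$, the value $\rho(x)$ is $1-c$ times the mean of $\rho$ over the neighbors of $x$. Let $\lambda=(1-c)\rho(q)/(W+1)$. Since $c/A\le\rho(q)\le1/A$, we have $\lambda=\Theta(1/(AW))$.

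Let $\rho_1,\rho_2,\rho_3$ be the maxima of $\rho$ over nodes other than $q$, over ports, and over ordinary nodes. Then

$$\rho_1\le\lambda+(1-c)\rho_1,\qquad\rho_2\le D\rho_1/b+\rho_3,\qquad\rho_3\le\rho_2/b+(1-c)\rho_3 .$$

For large $b$, this gives $\rho_2=O(D\lambda/b)$ and $\rho_3=O(D\lambda/b^2)$.

The set consisting of $q'$, its hubs and their leaves has only ports as outside neighbors. So $\rho\le\rho_2$ on this set. A dark port therefore has $\rho\le D\rho_2/b+\rho_3=O(D^2\lambda/b^2)$. The maximum $\rho_4$ over the ordinary nodes of a dark clique satisfies

$$\rho_4\le O(D^2\lambda/b^3)+(1-c)\rho_4+3\iota\rho_3,$$

so $\rho_4=O(\iota D\lambda/b^2)$.

Put $\tau_0=\lambda/b$. Block nodes have degree between $b$ and $4b$, and hubs adjacent to $q$ have $\rho\ge\lambda$. We conclude that:

- every node of a lit clique has $\pi_q=\Omega(\tau_0)$;
- every ordinary node has $\pi_q=O(D\tau_0)$;
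- every ordinary node of a dark clique has $\pi_q=O(\iota D\tau_0)$.

*Conductance.* Let $H$ be a subset of a block $X$, and let $e(H)$ count the edges from $H$ to $X\setminus H$. Round $H$ to a union $H'$ of cliques by majority. The clique edges give $e(H)\ge b|H\triangle H'|/2$. Hence

$$e(H')\le e(H)+4b|H\triangle H'|\le9e(H).$$

Applying the expansion of the 3-regular graph to $H'$ now gives

$$e(H)=\Omega\big(\iota b\min\{|H|,|X\setminus H|\}\big).$$

So $\phi(H)=\Omega(\iota\zeta)$ if $H$ omits at least a $\zeta$ fraction of $X$. In every case $\phi(H)=\Omega(b^{-2})$. Indeed, either $H$ contains half of the ports, whose hub edges leave it, or it omits at least $k/2$ nodes and the last display applies.

*Scores.* The lit cliques of the assumed block form a set of conductance $O(D/b^2)$. Hence $\mathcal S(H^*)=\Omega(\tau_0\ln b)$ for large $b$.

A set consisting of ports has score $0$. A set containing an ordinary node of a dark clique has score $O(\iota D\tau_0\ln b)$. Any other set that omits a $\zeta$ fraction of its block has score $O(D\tau_0\ln(1/(\iota\zeta)))$. Taking $\iota$ small and then $b$ large puts all three below $\mathcal S(H^*)/\Lambda$.

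Each remaining set contains ordinary nodes, all of them lit, so its closeness is $O(D\tau_0)$. Its score is $\Omega(\tau_0\ln b/\Lambda)$ and its conductance is $\Omega(b^{-2})$, so its closeness is $\Omega(\tau_0/\Lambda)$. ∎

*Proof of Theorem 5.4.* We may assume $\delta<a$. Let $T$ be the number of probes, and let $k$ be an even integer with $k\sim n^a/(8D)$.

Everything is public except the bits and the order of certain adjacency lists. The lists of $q$ and $q'$ follow one uniformly random order of the indices. Each hub's list is shuffled uniformly and independently.

By symmetry, the algorithm reads the root lists from the front. We give it their first $T$ entries for free. This reveals the bits of a uniformly random set $I_0$ of $T$ indices.

Any other bit is revealed only when a probe at one of its hubs finds the root edge. Let $I_1$ be the set of these indices. Fewer than $2T/W$ hubs receive more than $W/2$ probes. Each of the first $W/2$ probes at a hub succeeds with probability at most $2/W$. Thus

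$$\mathbb E|I_1|\le4T/W.\tag{5}$$

We may assume that the output lies in one block. Otherwise, replace it by its intersection with a block that has least conductance. This needs no probes and does not lower the score.

*Case 1: $a'>2a$.* Take $L=\lceil n^{a'-a}\rceil$ blocks, an even $D\ge20/\delta$, and

$$A=\lceil\sqrt{Ln}\rceil,\qquad W=\lceil\sqrt{n/L}\rceil .$$

Then $T=O(n^{-\delta}A)$. Independently for each block, give its ports $k$ uniformly random disjoint tuples. The expected number of ports at a hub is at most $W/2$, and $W=n^{\Omega(1)}$. So with probability $1-o(1)$ no hub has more than $W$ ports, and the graph is well defined.

Under $\mathbb P_0$, the bits are independent and uniform. Under $\mathbb P_j$, they are conditioned so that every tuple of block $j$ has odd parity. The hard distribution is $\mathbb P_j$ for a uniform $j\in\{1,\dots,L\}$.

Under $\mathbb P_j$, every clique of block $j$ is lit. With probability $1-o(1)$, a $1/2-o(1)$ fraction of the bits are zero. The tuples of the other blocks are independent of the bits, and $kD=o(A)$. So each successive tuple of another block is dark with conditional probability at least $2^{-D}-o(1)$.

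By Chernoff's bound and a union bound, with probability $1-o(1)$ every other block has at least $2^{-D-1}k$ dark cliques. Lemma 7.4 then gives part 1 and shows that a successful output must lie in block $j$.

Call a block *exposed* if one of its tuples lies in $I_0\cup I_1$. Put $t=\lfloor Ln^{-\delta/2}\rfloor$. Under $\mathbb P_0$, each of the following holds with probability $1-o(1)$.

1. No tuple has $D/2$ of its indices in $I_0$. There are at most $n$ tuples, and each fails with probability at most $2^D(T/A)^{D/2}=O(n^{-10})$.
2. $|I_1|\le t$. This follows from (5) and Markov's inequality.
3. For every set $I$ of $t$ indices, fewer than $t$ blocks have a tuple with $D/2$ of its indices in $I$. For a fixed $I$, blocks have such a tuple independently, each with probability at most $k2^D(t/A)^{D/2}\le n^{-3}$. A union bound gives failure probability at most $A^tL^tn^{-3t}\le n^{-t}$.

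Together these imply that fewer than $t$ blocks are exposed.

The tuples of block $j$ are disjoint. So, until block $j$ is exposed, every newly revealed bit is uniform under both $\mathbb P_0$ and $\mathbb P_j$. Coupling the two executions gives

$$\mathbb P_j(\text{output in block }j)\le\mathbb P_0(\text{output in block }j)+\mathbb P_0(\text{block }j\text{ exposed}).$$

The average over $j$ is at most $1/L+t/L+o(1)=o(1)$.

In this instance, the blocks other than $j$ can be regarded as false matches planted by an adversary. This is the lower bound on the cost of robustness stated in the introduction.

*Case 2: $a'\le2a$.* Take one block, $D=1$, and

$$A=\lceil n^{(1+a)/2}\rceil,\qquad W=\lceil n^{(1-a)/2}\rceil .$$

Again $T=O(n^{-\delta}A)$. Give the ports distinct indices, and let each bit be zero independently with probability $b^{-2}$. With probability $1-o(1)$, at most $2k/b^2$ cliques are dark. Lemma 7.4 then gives part 1. It also shows that a successful output contains ordinary nodes from at least $k/2$ cliques, all of them lit.

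By (5), the expected number of ports whose bit is revealed is at most $kT/A+4T/W=o(k)$. So, except with probability $o(1)$, a successful output uses at least $k/4$ cliques whose bits were not revealed. Given the transcript, those bits still have their independent prior distribution. They all equal $1$ with probability at most $(1-b^{-2})^{k/4}=o(1)$. ∎
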